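\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}
\newcommand{\D}{\mathcal{D}}
\newcommand{\done}{\ \rule{0.5em}{0.5em}}
\title{Random Attention with Unobserved References:\\ How Rich Must the Menus Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all menus are observed, independent random attention with unobserved reference alternatives has a unique representation. I study how far this result extends to incomplete collections of menus. There are $n$ alternatives and at most $k\le n/2$ references. Suppose that any $s$ alternatives are offered together in some menu that omits any prescribed $k+d$ others. Already $s=2$ and $d=1$ identify the references, the coarse preference, and almost every representation. Identifying every representation requires much more. For $\log^2 n\le d\le n$, the least $s$ that guarantees it is of order $\log n/\log d$. For any fixed $s$ and $d$ and large $n$, I construct two decision-makers who rank almost all pairs of non-references in opposite ways, and whose choice probabilities coincide on such a collection of menus. Both bounds are governed by the existence of dense graphs without short cycles.
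\end{abstract}

\section{Introduction}
A decision-maker (DM) may pass over an alternative because she dislikes it or because she has not noticed it. Models of random attention tell these explanations apart by comparing her choices across menus. What the analyst learns therefore depends on which menus appear in the data.

\cite{Bansal} studies a DM who always notices certain alternatives, her references, which the analyst cannot observe. In his random attention model with unobserved references (\textbf{RAM-UR}), choices from all menus reveal the references and a coarse version of the preference. If alternatives are noticed independently, as in \cite{MM14}, the resulting model (\textbf{RAM-UR-IRA}) has a unique representation. Bansal also shows by example that the references can be found from incomplete data, and suggests that little data is needed when they are few.

The uniqueness argument uses singleton menus, and compares a menu with the same menu less one alternative. Actual data often contain neither. A retailer, for instance, may carry many different assortments, all of them large and no two of them nearly equal. Such data can still be rich in another sense: whichever few products we wish to see together, and whichever few we wish to see absent, some assortment qualifies. This is the natural requirement when references are unobserved, because a reference hides everything ranked below it and we do not know in advance which alternatives have to be absent. I call a collection of menus $(s,t)$-rich if it meets every request to include up to $s$ alternatives and omit up to $t$ others.

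In this paper, I ask how much richness each identification result needs when there are $n$ alternatives and at most $k$ references. Theorem 1 is a benchmark. It characterizes the collections that identify the references and the coarse preference, and those that identify almost every RAM-UR-IRA. In both cases $(2,k+1)$-richness is enough, however large $n$ is.

The main results show that the uniqueness theorem has no such extension. Theorem 2 gives a degree of richness, growing with $n$, that guarantees uniqueness. Theorem 3 shows that this growth cannot be avoided, by constructing two DMs with almost opposite preferences who cannot be told apart on a rich collection. Their attention parameters are necessarily non-generic. For $k\le n/2$ and $\log^2n\le d\le n$, the two theorems show that the least $s$ for which $(s,k+d)$-richness guarantees uniqueness is of order $\log n/\log d$. For $k\le n/2$ and $s\in\{3,5,7,11\}$, they show that the least sufficient $d$ is $n^{2/(s+1)}$, up to a factor of order $\log^3n$.

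Section 2 sets out the models and the benchmark. Section 3 contains the main results, and Section 4 discusses earlier work. Proofs are in Appendix 1. Appendix 2 records two limits of the construction.

\section{Unobserved References on a Limited Domain}
Let $X$ be a set of $n$ alternatives. A menu is a non-empty subset of $X$, and a \emph{domain} $\D$ is a collection of menus. For each $A\in\D$ and $x\in A$, the analyst observes the exact probability $p(x,A)$ that $x$ is chosen from $A$. The remaining probability goes to a default $a^*$. The analyst knows that there are at most $k$ references, where $0\le k\le n-2$. Logarithms are to base two. The next two definitions are from \cite{Bansal}.

\begin{definition}
A \textbf{RAM-UR} consists of a set $E\subseteq X$ of references, a strict total order $\succ$ on $X$ and, for each menu $A$, a probability distribution over consideration sets with support $\{C:A\cap E\subseteq C\subseteq A\}$. The DM draws $C$ and chooses its $\succ$-best element, or $a^*$ if $C$ is empty.
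\end{definition}

For $x\in A$, it follows that
\begin{equation}\label{support}
p(x,A)=0\iff r\succ x\text{ for some }r\in A\cap E,\qquad p(a^*,A)=0\iff A\cap E\ne\emptyset.
\end{equation}
The \emph{coarse preference} $P$ is the transitive closure of the $\succ$-comparisons that involve at least one reference. Bansal shows that choices from all menus determine $(E,P)$.

\begin{definition}
A \textbf{RAM-UR-IRA} consists of a strict total order $\succ$ and an attention parameter $\gamma:X\to(0,1]$. Its references are $E=\{x:\gamma(x)=1\}$, and
$$p(x,A)=\gamma(x)\prod_{y\in A:\,y\succ x}(1-\gamma(y)).$$
\end{definition}

Two models \emph{agree} on a menu if they give the same choice probabilities there.

\begin{definition}
A domain \textbf{identifies $(E,P)$} if any two RAM-URs with at most $k$ references that agree on all its menus have the same $E$ and $P$. It \textbf{identifies} a given RAM-UR-IRA if no other RAM-UR-IRA with at most $k$ references agrees with that model on all its menus. It \textbf{ensures uniqueness} if it identifies every RAM-UR-IRA with at most $k$ references.
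\end{definition}

I say that $\D$ identifies \emph{almost every} RAM-UR-IRA if, for each $\succ$ and each $E$ with $|E|\le k$, the unidentified parameters form a Lebesgue null subset of $(0,1)^{X\setminus E}$.

\subsection{Characterization}
I use two conditions on the domain.

\textbf{$(s,t)$-Richness:} For all disjoint $I,O\subseteq X$ with $1\le|I|\le s$ and $|O|\le t$, some $A\in\D$ satisfies $I\subseteq A\subseteq X\setminus O$.

This condition places no restriction on what else $A$ contains. In particular, it does not ask for small menus or for nested menus.

\textbf{Pair Separation of Order $t$ (PS$(t)$):} For all $O\subseteq X$ with $|O|\le t$ and all distinct $x,y\notin O$, the menus of $\D$ that avoid $O$ include one containing both $x$ and $y$, and one containing exactly one of them.

A $(2,t+1)$-rich domain satisfies PS$(t)$.

\begin{theorem}\leavevmode
\begin{enumerate}
\item[(i)] For $k\ge1$, a domain identifies $(E,P)$ if and only if it satisfies PS$(k-1)$.
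\item[(ii)] A domain identifies almost every RAM-UR-IRA if and only if it satisfies PS$(k)$.
\end{enumerate}
\end{theorem}

Part (i) holds without exceptions, so the identification result for the RAM-UR extends in full. Part (ii) leaves out a null set, whereas the uniqueness theorems of \cite{Bansal} and \cite{MM14} cover every parameter. One might expect a little more richness to remove the exceptions. The next section shows that no fixed amount does.

\section{Independent Random Attention on a Limited Domain}
I write the number of omitted alternatives as $k+d$, since $k$ omissions may be used up by the references. Both results below refer to the following graphs. The \emph{girth} of a graph is the length of its shortest cycle, and is infinite for a forest.

\begin{definition}
For a positive integer $\Delta$, a \textbf{$\Delta$-graph} is a non-empty simple bipartite graph with maximum degree at most $\Delta$ and average degree at least $\Delta/5$.
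\end{definition}

\subsection{Richness That Ensures Uniqueness}
\begin{theorem}
Let $\ell\ge1$, $s\ge2\ell+1$ and $d\ge1$ be integers, and put $w=\lfloor(s+d-1)/(2\ell)\rfloor$. If $w\ge2$ and some $(s,k+d)$-rich domain does not ensure uniqueness, then there is a $w$-graph with at most $n$ edges and girth at least $2\ell+2$. Consequently, every $(s,k+d)$-rich domain ensures uniqueness whenever
\begin{equation}\label{moore}
n\le\left(\frac{s+d}{50\ell}\right)^{\ell+1}.
\end{equation}
\end{theorem}

The proof cuts two competing rankings into short stretches. An alternative is then an edge, joining its stretch in the first ranking to its stretch in the second. Along a short cycle of such edges, the effects of all distant alternatives cancel. What remains involves so few alternatives that richness lets us vary one of them while holding the rest fixed, and this distinguishes the two models.

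\subsection{Rich Domains with Almost Opposite Preferences}
For the converse, I start from a graph and turn its edges into alternatives. A small example shows the idea.

\begin{example}
Let $X=\{x_{uv}:u,v\in\{1,2,3\}\}$ and $(g_1,g_2,g_3)=(1/4,1/3,1/2)$. The first DM prefers a smaller $u$ and notices $x_{uv}$ with probability $g_u$. The second prefers a smaller $v$ and notices $x_{uv}$ with probability $g_v$. Ties are broken arbitrarily. For every permutation $\pi$, both choose each member of $\{x_{1\pi(1)},x_{2\pi(2)},x_{3\pi(3)}\}$ with probability $1/4$.
\end{example}

These six menus are far from rich, since $x_{11}$ and $x_{12}$ are never offered together. The difficulty is to complete every small set of alternatives to a menu on which the DMs agree exactly. The alternatives used for the completion must themselves be covered by the same requirement.

\begin{theorem}
Let $s\ge2$ and $d\ge1$ be integers, let $0<\varepsilon<1$, and put $L=\lceil\log n\rceil$. Suppose that there is a $\Delta$-graph with girth greater than $s$ and at most $\varepsilon(n-k)/10$ edges, where
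$$\Delta\ge10^4(s+d)L^3/\varepsilon.$$
Then there are two RAM-UR-IRAs on $X$, with the same $k$ references, such that:
\begin{enumerate}
\item[(i)] the menus on which they agree form an $(s,k+d)$-rich domain;
\item[(ii)] their preferences are opposite on at least a fraction $1-\varepsilon$ of the pairs of non-reference alternatives.
\end{enumerate}
\end{theorem}

For fixed $s,d,\varepsilon$ and $k\le n/2$, the required graph exists for all large $n$; see \eqref{luw} in Appendix 1. In the construction the references are ranked on top, so $P$ ranks no two non-references. With all menus, independence would reveal the ranking of every such pair. On this domain it reveals at most a fraction $\varepsilon$ of them. The case $k=0$ gives the same conclusion for the model of \cite{MM14}.

\subsection{The Threshold}
Let $s^*(n,k,d)$ be the least $s\ge1$ such that every $(s,k+d)$-rich domain ensures uniqueness.

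\begin{corollary}
There are absolute constants $c,C>0$ such that the following hold for all large $n$ and all $k\le n/2$.
\begin{enumerate}
\item[(i)] If $\log^2n\le d\le n$, then
$$c\,\frac{\log n}{\log d}\le s^*(n,k,d)\le C\,\frac{\log n}{\log d}.$$
If also $\log d/\log\log n\to\infty$ and $\log d/\log n\to0$, then $c$ and $C$ can be replaced by $4/3-o(1)$ and $2+o(1)$.
\item[(ii)] If $1\le d\le\log^2n$, then $c\log n/\log\log n\le s^*(n,k,d)\le100\lceil\log n\rceil$.
\item[(iii)] Let $s\in\{3,5,7,11\}$. Every $(s,k+d)$-rich domain ensures uniqueness if $d\ge Cn^{2/(s+1)}$. Some $(s,k+d)$-rich domain does not if $1\le d\le cn^{2/(s+1)}/\log^3n$.
\end{enumerate}
\end{corollary}

Thus, if we can only be sure of seeing any three alternatives together, a guarantee of uniqueness requires about $\sqrt n$ omissions beyond the references. I have not closed the factor $\log\log n$ in part (ii).

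For the other odd values of $s$, the problem is equivalent to one about graphs, up to logarithmic factors. Fix an odd $s\ge3$, let $k\le n/2$, and let $\Delta^*(n)$ be the largest $\Delta$ for which some $\Delta$-graph has girth greater than $s$ and at most $n$ edges. By Theorem 2, $(s,k+d)$-richness guarantees uniqueness when $d\ge(s-1)\Delta^*(n)$. By Theorem 3 with $\varepsilon=1/2$, it does not when $s+d\le\Delta^*(n/40)/(2\cdot10^4L^3)$. The assertion $\Delta^*(n)=n^{2/(s+1)-o(1)}$ is a form of the girth conjecture of \cite{Erdos}.

\section{Literature Overview}
The models come from \cite{Bansal}, who builds on the random attention framework of \cite{Cattaneo} and the attention-privileged references of \cite{Kovach}. The latter authors also discuss identification when a single fixed reference is unobserved. The closest uniqueness results are those of Bansal, for all menus, and \cite{MM14}, for domains that contain all triples and are closed under taking subsets. \cite{Horan} relaxes a different data requirement, the observability of the default. I know of no earlier result, positive or negative, on uniqueness for general $(s,t)$-rich domains.

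Other papers work with few menus. \cite{Dardanoni} recover a distribution of cognitive characteristics from aggregate choices in a single menu. \cite{Kumar} characterizes the partitions of deterministic preferences that a collection of menus can induce. \cite{Yu} identify the nests of a nested logit model, under a general position assumption, from the grand menu and a particular $(1,1)$-rich collection of $O(\log n)$ menus. The question here is what richness alone guarantees, at every parameter value. \cite{Seshadri} use cycles to prove lower bounds for testing independence of irrelevant alternatives. Their graph records which alternatives lie in which menus, while the graph in Theorem 2 is built from two competing preferences.

Rich domains are the cover-free families of combinatorics, with the roles of points and sets exchanged (\citealp{Kautz}; \citealp{Stinson}). The graph-theoretic tools in the proofs are also known. The last step of Theorem 2 is the Moore bound. Lemma 2 finds an expanding subgraph by maximizing a weighted density, a method that goes back to \cite{Komlos}. The graphs used in Corollary 1 are due to \cite{Benson} and \cite{LUW}. Theorem 3 accepts any $\Delta$-graph, so denser constructions improve its consequences directly.

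\section*{Appendix}
\subsection*{Appendix 1}
\textbf{Proof of Theorem 1}

\textit{Necessity:} Suppose pair separation fails at $(O,x,y)$. Either (a) no menu of $\D$ avoiding $O$ contains both $x$ and $y$, or (b) every such menu contains both or neither. I use two RAM-UR-IRAs. Both make the elements of $O$ references and rank them first, in the same order, so they agree on every menu that meets $O$. The first model continues with $x\succ y$ and the second with $y\succ'x$. The remaining alternatives are non-references and are treated identically.

For (i), $|O|\le k-1$. Let $\gamma(x)=1/2$ and $\gamma(y)=1$. In case (a), let $\gamma'=\gamma$. In case (b), let $\gamma'(y)=1/2$ and $\gamma'(x)=1$. The models agree on $\D$ and differ in $(E,P)$.

For (ii), $|O|\le k$. Take any $\gamma\in(0,1)^{X\setminus O}$. In case (a), let $\gamma'=\gamma$. In case (b), let $\gamma'(y)=\gamma(y)(1-\gamma(x))$ and $\gamma'(x)=\gamma(x)/(1-\gamma'(y))$. Both values lie in $(0,1)$, and the models agree on $\D$. So no such $\gamma$ is identified.

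\textit{Sufficiency in (i):} Take two RAM-URs that agree on $\D$, and list the references of each from best to worst. Suppose the lists share an initial segment with set of elements $O$, and one list continues with $r$. Then $|O|\le k-1$. Some menu contains $r$ and avoids $O$. It gives the default probability zero, so by \eqref{support} the other list continues too, say with $r'$.

Suppose $r\ne r'$. By PS$(k-1)$ and symmetry, we may assume that a menu $B$ avoiding $O$ contains $r$ but not $r'$. Since $p(a^*,B)=0$, the second model has a best reference $z$ in $B$, and $r'\succ'z$. As $p(z,B)>0$, we have $z=r$ or $z\succ r$. Now take a menu that avoids $O$ and contains $z$ and $r'$. There $z$ has positive probability in the first model and zero probability in the second, a contradiction.

The lists therefore coincide. Finally, for a reference $r$ and a non-reference $x$, take a menu containing both and no reference better than $r$. By \eqref{support}, it reveals whether $r\succ x$.

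\textit{Sufficiency in (ii):} Any two representations share $(E,P)$, by (i) if $k\ge1$ and trivially if $k=0$. Let $Y=X\setminus E$. Each $x\in Y$ belongs to an observed menu $A\subseteq Y$, and on every such menu any representation $(\succ',\gamma')$ satisfies
\begin{equation}\label{hazard}
\gamma'(x)=\frac{p(x,A)}{1-\sum_{z\in A:\,z\succ'x}p(z,A)}.
\end{equation}
So the order on $Y$ determines the representation.

Let $p$ be generated by $(\succ,\gamma)$, and fix an order $\succ'$ that reverses some pair $x,y\in Y$. After renaming the pair, PS$(k)$ gives observed menus $A,B\subseteq Y$ with $x,y\in A$, $x\in B$ and $y\notin B$. If $\succ'$ is part of a representation, then \eqref{hazard} gives
$$p(x,A)\Big(1-\sum_{z\in B:\,z\succ'x}p(z,B)\Big)=p(x,B)\Big(1-\sum_{z\in A:\,z\succ'x}p(z,A)\Big).$$
This is a polynomial equation in $\gamma$. Set all its variables other than $\gamma(x),\gamma(y)$ to zero. It becomes $\gamma(x)=\gamma(x)[1-\gamma(y)(1-\gamma(x))]$ if $x\succ y$, and $\gamma(x)(1-\gamma(y))=\gamma(x)$ if $y\succ x$. Hence it is not an identity, and it holds only on a null set. There are finitely many orders $\succ'$.\done

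\bigskip
\textbf{Proof of Theorem 2}

Let $w\ge2$, and let two distinct models $(\succ,\gamma)$ and $(\succ',\gamma')$, each with at most $k$ references, agree on an $(s,k+d)$-rich domain. By Theorem 1 they share $(E,P)$, so their restrictions to $Y=X\setminus E$ differ. The observed menus contained in $Y$ form an $(s,d)$-rich domain on $Y$. Let $\D_0$ consist of these menus and the empty set. From now on all alternatives are in $Y$.

\begin{lemma}
Let $S\subseteq W\subseteq Y$ with $|S|\le s-1$ and $|W|\le s+d-1$. If $\sum_{z\in A\cap W}\lambda_z$ is constant over the sets $A\in\D_0$ that contain $S$, then $\lambda_z=0$ for every $z\in W\setminus S$.
\end{lemma}
\begin{proof}
Fix $z\in W\setminus S$. Choose $I$ with $S\subseteq I\subseteq W\setminus\{z\}$ and $|I|=\min\{s-1,|W|-1\}$. Then $|W\setminus I|\le d$. Richness gives $A,B\in\D_0$ with $A\cap W=I\cup\{z\}$ and $B\cap W=I$. The two sums differ by $\lambda_z$.
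\end{proof}

Put $a_z=-\log(1-\gamma(z))>0$ and $U_x(A)=\sum_{z\in A:\,z\succ x}a_z$, and define $a'_z$ and $U'_x$ in the same way for the second model. Equality of the choice and default probabilities gives, for $A\in\D_0$,
\begin{equation}\label{linear}
U_x(A)-U'_x(A)=\log\frac{\gamma(x)}{\gamma'(x)}\quad(x\in A),\qquad\sum_{z\in A}a_z=\sum_{z\in A}a'_z.
\end{equation}
Call $x$ \emph{fixed} if $\gamma(x)=\gamma'(x)$ and \emph{moved} otherwise. If $x\succ y$ are fixed and $A\in\D_0$ contains both, then $U'_x(A)=U_x(A)<U_y(A)=U'_y(A)$, so $x\succ'y$. The fixed alternatives thus appear in the same order $f_1,\dots,f_h$ in both rankings. In particular, the number $m$ of moved alternatives is positive.

The fixed alternatives divide the moved ones into segments $F_0,\dots,F_h$ under $\succ$ and $F'_0,\dots,F'_h$ under $\succ'$. Segment $j$ lies between $f_j$ and $f_{j+1}$, with the ends of the ranking serving as the outer boundaries.

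\textbf{Claim 1:} \textit{If $F_j\cup F'_j\ne\emptyset$, then $|F_j|+|F'_j|\ge2w-1$.}

\begin{proof}
Let $S$ consist of those of $f_j,f_{j+1}$ that exist. Subtract the equations in \eqref{linear} for the two boundaries, using the default equation at the bottom of the ranking and $0=0$ at the top. For every $A\in\D_0$ containing $S$, this gives
$$\sum_{z\in A\cap F_j}a_z-\sum_{z\in A\cap F'_j}a'_z=0.$$
Each $z\in F_j\cup F'_j$ has coefficient $a_z$, $-a'_z$ or $a_z-a'_z$, and none of these is zero. By Lemma 1, $|F_j\cup F'_j|+2\ge s+d\ge2w+1$.
\end{proof}

Cut each segment $F$, in either ranking, into $\lceil|F|/w\rceil$ \emph{windows} of at most $w$ consecutive alternatives. By Claim 1, at most $2m/(2w-1)$ indices $j$ contribute. The total number of windows is therefore at most
$$\frac{2m}{w}+\frac{4m}{2w-1}\le\frac{5m}{w}.$$
Form a bipartite multigraph whose two sides are the $\succ$-windows and the $\succ'$-windows. List the moved alternatives in $\succ$-order. Each alternative in an odd position of this list is an edge joining its two windows. There are between $m/2$ and $n$ edges, the maximum degree is at most $w$, and the average degree is at least $w/5$.

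\textbf{Claim 2:} \textit{This multigraph has no cycle of length $2j$ with $1\le j\le\ell$. In particular, it has no parallel edges.}

\begin{proof}
Let $S=\{x_1,\dots,x_{2j}\}$ be the edges of such a cycle. Label them so that $x_{2i-1},x_{2i}$ share a $\succ$-window and $x_{2i},x_{2i+1}$ share a $\succ'$-window, where $x_{2j+1}=x_1$. Let $W$ be the union of these $2j$ windows. Then $|S|\le s-1$ and $|W|\le2\ell w\le s+d-1$. By \eqref{linear}, the function
$$\sum_{i=1}^{2j}(-1)^i(U_{x_i}-U'_{x_i})=\sum_{i=1}^{j}(U_{x_{2i}}-U_{x_{2i-1}})+\sum_{i=1}^{j}(U'_{x_{2i+1}}-U'_{x_{2i}})$$
is constant over the sets in $\D_0$ that contain $S$. Each difference on the right involves only alternatives in the corresponding window. So the function has the form required by Lemma 1.

Since $x_1$ and $x_2$ both have odd positions, their common $\succ$-window contains a moved alternative $z$ strictly between them. The cycle has only two edges at this window, so $z\notin S$. Now $z$ belongs to exactly one window of each ranking. Its coefficient is $\pm a_z$ in the first sum on the right, and $0$ or $\pm a'_z$ in the second. As $a_z$ and $a'_z$ are positive and distinct, the total is not zero. This contradicts Lemma 1.
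\end{proof}

We have obtained the required $w$-graph. For the last assertion, suppose \eqref{moore} holds. Since $n\ge2$, we have $s+d>50\ell$. Hence $w\ge25$, and $w\ge(s+d)/(2\ell)-1\ge2(s+d)/(5\ell)$. Put $\delta=w/10$. A $w$-graph has at least $\delta$ edges per vertex, so repeatedly deleting vertices of degree below $\delta$ leaves a subgraph of minimum degree at least $\delta$. If the girth exceeds $2\ell$, the paths of length $\ell$ from a vertex of this subgraph have distinct endpoints, and there are at least $\delta(\delta-1)^{\ell-1}$ of them. The number of edges of the $w$-graph is then at least
$$\delta^2(\delta-1)^{\ell-1}>\left(\frac{w}{20}\right)^{\ell+1}\ge\left(\frac{s+d}{50\ell}\right)^{\ell+1}\ge n.$$
So no such graph has at most $n$ edges, and uniqueness holds.\done

\bigskip
\textbf{Proof of Theorem 3}

Let $G$ be the given graph, and put
$$\zeta=\frac{\Delta}{50L}\ge\frac{200(s+d)L^2}{\varepsilon}.$$
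The hypotheses imply that $G$ has at most $n$ vertices, that $s\le n$, and that $n>42$. I first extract a well-connected directed graph from $G$. Directed edges are called arcs.

\begin{lemma}
Some subgraph of $G$ has an orientation $H$ with the following properties. Every vertex has in-degree and out-degree at least $2\zeta$. For every set $Z$ of at most $\zeta$ vertices and all vertices $u,v\notin Z$, there is a directed path from $u$ to $v$ of length at most $100L^2$ that avoids $Z$.
\end{lemma}
\begin{proof}
Write $e(T)$ for the number of edges inside a vertex set $T$. Choose $S$ with $|S|\ge2$ to maximize $\lambda=e(S)/(|S|\log|S|)$. Comparison with all of $G$ gives $\lambda\ge\Delta/(10L)=5\zeta$. For non-empty $T\subseteq S$ with $|T|\le|S|/2$, maximality shows that the number of edges between $T$ and $S\setminus T$ is at least
$$\lambda\big(|S|\log|S|-|T|\log|T|-|S\setminus T|\log|S\setminus T|\big)\ge\lambda|T|\log\frac{|S|}{|T|}\ge5\zeta|T|.$$
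Orient the graph induced on $S$ so that in-degree and out-degree differ by at most one at each vertex. To do so, join an extra vertex to all vertices of odd degree and follow an Euler tour of each component. At least $(5\zeta-1)|T|/2\ge2\zeta|T|$ arcs then leave $T$, and at least $2\zeta|T|$ enter it. Taking $|T|=1$ gives the degree bounds.

Let $T$ be the set reachable from $u$ in at most $j$ steps without meeting $Z$, and suppose $|T|\le|S|/2$. At most $\zeta|T|$ arcs go from $T$ to $Z$. One more step therefore reaches at least $\zeta|T|/\Delta=|T|/(50L)$ new vertices. Since $(1+1/(50L))^{50L^2}\ge2^L\ge n$, more than half of $S$ is reachable from $u$ within $50L^2$ steps. Likewise, more than half of $S$ can reach $v$ within $50L^2$ steps while avoiding $Z$. The two sets intersect.
\end{proof}

\textit{The alternatives.} Let $H$ have $\alpha$ arcs and $N_0$ vertices. Put $n_0=n-k$, $M=4L$ and $f=(M+1)(s+d+1)\le10L(s+d)$. Since $\alpha\ge2\zeta N_0$ and $\alpha\le\varepsilon n_0/10$,
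\begin{equation}\label{count}
fN_0\le\varepsilon\alpha/8\qquad\text{and}\qquad\alpha+fN_0\le\varepsilon n_0/8.
\end{equation}
Take $\kappa=\lfloor n_0/(\alpha+fN_0)\rfloor$ disjoint copies of $H$, and let $V_i,V'_i$ be the two sides of copy $i$. Number all vertices $1,\dots,N$, where $N=\kappa N_0\le n$, so that the sides appear in the order
\begin{equation}\label{nest}
V_1,\ V_2,\ \dots,\ V_\kappa,\ V'_\kappa,\ \dots,\ V'_2,\ V'_1.
\end{equation}
The set $X$ consists of $k$ references, all arcs of all copies, a \emph{pool} $Q_v$ of $f$ alternatives for each vertex $v$, and a set $R$ of fewer than $\alpha+fN_0$ remaining alternatives. Fix an auxiliary linear order on $X$.

For a set $K$ of arcs and an arc $x\in K$ from $u$ to $v$, let $\rho^+(x)$ count the arcs of $K$ that leave $u$ and precede $x$ in the auxiliary order. Let $\rho^-(x)$ count those that enter $v$ and precede $x$. The next lemma is the only place where the girth is used.

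\begin{lemma}
Let $I,O$ be disjoint sets of arcs with $|I|\le s$ and $|O|\le d$. There are a set $K\supseteq I$ of arcs avoiding $O$ and integers $h_1,\dots,h_N$ with $|h_v|\le9s^2N$ such that each vertex $v$ has the same in-degree and out-degree $m_v\le3s$ in $K$, and
\begin{equation}\label{level}
h_u+u\,\rho^+(x)=h_v+v\,\rho^-(x)\quad\text{for each arc $x\in K$ from $u$ to $v$.}
\end{equation}
\end{lemma}
\begin{proof}
Since the girth exceeds $s$, the arcs of $I$ form a forest when directions are ignored. Call their endpoints \emph{old}. At each old vertex, add arcs in the deficient direction until the in-degree and out-degree are equal. At most $2s$ arcs are added in total. Choose their other endpoints, called \emph{new}, to be distinct, not old, and not endpoints of arcs in $O$. This is possible because $4s+2d<2\zeta$. The result is a forest $F$ with at most $3s$ arcs and $4s$ vertices, in which each new vertex is a leaf.

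Compute $\rho^+$ and $\rho^-$ in $F$. In each component, set $h=0$ at one vertex and use \eqref{level} to define $h$ at the others. There is no conflict because $F$ has no cycles. Crossing an arc changes $h$ by at most $3sN$, so $|h_v|\le9s^2N$. Call the common value in \eqref{level} the \emph{level} of the arc.

At an old vertex $v$ with in-degree and out-degree $m_v$, the outgoing arcs have levels
$$h_v,\ h_v+v,\ \dots,\ h_v+(m_v-1)v,$$
and so do the incoming arcs. Fix a component and a level $b$. Its arcs of level $b$ enter and leave each old vertex equally often. Hence equally many new vertices are heads and tails of these arcs, and all these new vertices have $h=b$. Match the heads with the tails. Over all components and levels, this gives at most $s$ pairs.

Treat the pairs in turn. Use Lemma 2 to join the head to its matched tail by a directed path in their copy of $H$. Require the path to avoid the other vertices of $F$, the endpoints of arcs in $O$, and all earlier paths. At most $4s+2d+100sL^2\le\zeta$ vertices are forbidden. Give the interior vertices of the path the same value of $h$ as its ends.

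Let $K$ be the union of $F$ and these paths, and put $h=0$ at unused vertices. Nothing has changed at the old vertices. Every other vertex of $K$ has one incoming and one outgoing arc, so the counts $\rho^\pm$ there are zero. Thus \eqref{level} holds on all of $K$.
\end{proof}

\textit{The two models.} For $q\in(0,1)$, put $g_v=1-q^v$ and $J=2^{M-1}$, and define $\beta_v>0$ by
\begin{equation}\label{beta}
\beta_v^{\,s}=\frac{g_v}{g_{v+1}}\,q^{-s(2^M-1)-J},\qquad v=1,\dots,N.
\end{equation}
As $q\to1$, the right side tends to $v/(v+1)<1$. Fix $q$ so close to one that every $\beta_v<1$. Divide $Q_v$ into groups $0,\dots,M$, each of size $s+d+1$. In both models, members of group $i<M$ have attention parameter $1-q^{2^i}$, and members of group $M$ have parameter $1-\beta_v$. Members of $R$ have parameter $1/2$, and the references have parameter one. An arc $x$ from $u$ to $v$ has
$$\gamma(x)=g_u,\qquad\gamma'(x)=g_v.$$
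Let $\mathrm{Out}_v$ and $\mathrm{In}_v$ be the sets of all arcs leaving and entering $v$. From best to worst, the preferences are
\begin{align*}
\succ:&\quad E,\ \mathrm{Out}_1,\ Q_1,\ \mathrm{Out}_2,\ Q_2,\ \dots,\ \mathrm{Out}_N,\ Q_N,\ R,\\
\succ':&\quad E,\ \mathrm{In}_1,\ Q_1,\ \mathrm{In}_2,\ Q_2,\ \dots,\ \mathrm{In}_N,\ Q_N,\ R,
\end{align*}
with the auxiliary order used inside each block.

\textit{Proof of (i).} Take disjoint $I,O\subseteq X$ with $|I|\le s$ and $|O|\le k+d$. The models agree on every menu that contains a reference. So if some reference $r$ is not in $O$, the menu $I\cup\{r\}$ will do. Otherwise $I$ contains no reference and $|O\setminus E|\le d$. Apply Lemma 3 to the arcs in $I$ and the arcs in $O$. Put $h_{N+1}=0$ and
$$j_v=h_{v+1}-h_v-vm_v.$$
Then $|j_v|\le21s^2N\le21n^3<J$. We can therefore write $J+j_v=\sum_{i<M}b_{vi}2^i$ with $b_{vi}\in\{0,1\}$.

From $Q_v$, select $s+b_{vi}$ members of group $i<M$ and $s$ members of group $M$. Each group has at most $s$ members in $I$ and at least $s+1$ outside $O$, so the selection can include $I\cap Q_v$ and avoid $O$. Let $A$ consist of $K$, all these selections, and $I\cap R$. Then $I\subseteq A\subseteq X\setminus O$.

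In either model, \eqref{beta} shows that the probability of noticing nothing in $A\cap Q_v$ is
$$\beta_v^{\,s}\,q^{s(2^M-1)+J+j_v}=\frac{g_v}{g_{v+1}}\,q^{j_v}.$$
The first DM notices nothing in $A\cap\mathrm{Out}_v$ with probability $q^{vm_v}$. The second notices nothing in $A\cap\mathrm{In}_v$ with the same probability. Hence the two models give the same choice probability to every member of $A$ that lies in a pool or in $R$. They also give the same probability $\sigma_v$ of noticing nothing ranked above the $v$-th block of arcs. We have $\sigma_1=1$ and $\sigma_{v+1}g_{v+1}=\sigma_vg_v\,q^{vm_v+j_v}$, so
$$\sigma_vg_v=g_1q^{h_v-h_1}.$$
An arc $x\in K$ from $u$ to $v$ is therefore chosen in the two models with probabilities
$$g_1q^{h_u+u\rho^+(x)-h_1}\qquad\text{and}\qquad g_1q^{h_v+v\rho^-(x)-h_1}.$$
These are equal by \eqref{level}, so the models agree on $A$.

\textit{Proof of (ii).} Let $x$ and $y$ be arcs in copies $i<j$ respectively. By \eqref{nest}, both endpoints of $y$ are numbered between the endpoints of $x$. The first preference ranks these arcs by their tails and the second by their heads, so the two rank $x$ and $y$ in opposite ways.

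By \eqref{count}, at most $\varepsilon n_0/4$ non-references are not arcs. A uniformly drawn pair of non-references contains one of them with probability at most $\varepsilon/2$. It consists of two arcs of the same copy with probability at most $(\alpha-1)/(n_0-1)\le\varepsilon/10$. All other pairs are ranked in opposite ways.\done

\bigskip
\textbf{Proof of Corollary 1}

\textit{Upper bounds:} For (i), take $\ell=\lceil\log n/\log(d/(50L))\rceil$. For large $n$ we have $d/(50L)\ge d^{1/3}\ge2$, so $\ell\le L$ and \eqref{moore} holds with $s=2\ell+1$. This gives both upper bounds in (i). For (ii), take $\ell=L$ and $s=100L$. For (iii), take $\ell=(s-1)/2$.

\textit{Lower bounds:} I apply Theorem 3 with $\varepsilon=1/2$. As $k\le n/2$, a graph with at most $n/40$ edges is small enough.

The main theorem of \cite{LUW} implies that, for all integers $\Delta\ge3$ and $g\ge5$, there is a $\Delta$-regular graph of girth $g$ with at most $2\Delta(2\Delta)^{3g/4}$ vertices. Take $g=s+1$ and pass to the bipartite double cover. This doubles the number of vertices, preserves the degree and does not reduce the girth. For $s\ge4$, we obtain a $\Delta$-graph $G$ with
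\begin{equation}\label{luw}
\text{girth}(G)>s\qquad\text{and at most }(2\Delta)^{3s/4+3}\text{ edges.}
\end{equation}
Let $\Delta=2\cdot10^4(L+d)L^3$ and $\tau=\log(n/40)/\log(2\Delta)$, and take $s=\lfloor4\tau/3-4\rfloor\le L$. If $s\ge4$, Theorem 3 applies and $s^*>s$. In all cases $s^*\ge\max\{1,4\tau/3-8\}$. Since $\log(2\Delta)=\log d+O(\log\log n)$, the lower bounds in (i) and (ii) follow.

For (iii), $\ell=(s-1)/2$ belongs to $\{1,2,3,5\}$. For each prime power $b$, there is a $(b+1)$-regular bipartite graph of girth $2\ell+2$ with $2(1+b+\dots+b^\ell)$ vertices. It is a complete bipartite graph for $\ell=1$, the incidence graph of a projective plane for $\ell=2$, and a graph of \cite{Benson} for $\ell=3,5$. It has at most $(b+1)^{\ell+1}$ edges. Let $b$ be the largest power of two with $(b+1)^{\ell+1}\le n/40$. Then $\Delta=b+1$ is of order $n^{2/(s+1)}$, and Theorem 3 applies for $1\le d\le cn^{2/(s+1)}/\log^3n$ if $c$ is small enough.\done

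\subsection*{Appendix 2}
This appendix uses the notation of the proof of Theorem 2.

First, the fraction $1-\varepsilon$ in Theorem 3 cannot be replaced by one when $s\ge3$ and there are at least three non-references. Suppose the two preferences are exactly opposite on $Y$, and take consecutive alternatives $x\succ z\succ y$ of $Y$. By \eqref{linear}, $(U_y-U'_y)-(U_x-U'_x)$ is constant over the sets in $\D_0$ that contain $x$ and $y$. It involves only $x$, $z$ and $y$, and the coefficient of $z$ is $a_z+a'_z>0$. This contradicts Lemma 1.

Second, the lower bounds concern guarantees based on which small patterns of availability occur. An experimenter who also controls their frequencies can do better. Let $n\ge k+3$. Suppose $\D$ contains every non-empty realization of a random set $A$ for which the membership indicators of any $k+3$ alternatives are independent fair coins. Then $\D$ ensures uniqueness, however large $n$ is.

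Indeed, $\D$ satisfies PS$(k)$, so any two representations share $(E,P)$. Fix $x\in Y$, and condition on $x\in A$ and $A\cap E=\emptyset$. The remaining indicators are pairwise independent. By \eqref{linear}, the conditional variance of $U_x(A)-U'_x(A)$ is zero, that is,
$$\frac14\sum_{z\in Y\setminus\{x\}}\big(a_z\mathbf{1}[z\succ x]-a'_z\mathbf{1}[z\succ'x]\big)^2=0.$$
Hence $z\succ x$ if and only if $z\succ'x$. The preferences coincide, and \eqref{hazard} determines the attention parameters.

\end{document}
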